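\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Df}{D_\varphi}
\newcommand{\gen}{\text{gen-err}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{How Far Beyond Kullback-Leibler? The Tensorisation Loss in Generalisation Error and Transportation-cost Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duality turns a $\varphi$-divergence into a generalisation error bound and a transportation-cost inequality, but does not say how these depend on the number $n$ of independent samples. For every $\varphi$ satisfying a doubling condition, we determine the worst-case loss in passing from one sample to $n$, up to constants independent of $n$. It is an explicit number $\Lambda_n\in[1,n]$. An approximate chain rule gives the upper bounds, and we construct learning algorithms and metric spaces that attain them. The transportation results cover every $W_p$, with the upper bound requiring that $\varphi$ have the same order on the two sides of $1$. The loss is bounded exactly when $\varphi$ has this symmetry and its ratio to the Kullback-Leibler generator is almost increasing on $(1,\infty)$. Thus centred Hellinger integrals of every order $\alpha>1$ tensorise with bounded loss, while a locally quadratic $\varphi$ growing like $x\log^\gamma x$, $0\le\gamma<1$, loses $n^{1-\gamma}$.
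\end{abstract}

\section{Introduction}
Mutual information bounds on the generalisation error \cite{RZ,XR,BZV} and transportation-cost inequalities on product spaces \cite{Marton,Tal,GL} rest on two ingredients. Duality provides an inequality for one sample, and tensorisation carries it to $n$ samples. Esposito and Gastpar \cite{EG} extended the first ingredient to general divergences. They isolated the second as an ``$n$-sum property'', suggested that it typically holds, and verified it for the Kullback-Leibler (KL) and $\chi^2$ divergences. The reach of their method therefore depends on which divergences tensorise, and on how much the others lose.

Several sufficient conditions are known. Masiha, Gohari and Yassaee \cite{MGY} showed that $\varphi$-information is superadditive over independent samples when $1/\varphi''$ is concave. This is the class of \cite{LO}, and it confines the growth of $\varphi$ between $x\log x$ and $x^2$. Rates in $n$ have been obtained for strongly convex dependence measures \cite{LN} and for $L_p$-type measures \cite{MMY}. The inequality $W_2^2\le c\chi^2$ tensorises up to a constant because it is equivalent to the Poincar\'e inequality \cite{Ding,Liu}. On the negative side, Lacker \cite{Lacker} showed that KL is essentially the only divergence with an exact chain rule. Exact product formulas are classified in \cite{CCY}, and a different dimension-free inequality, comparing two product measures with their homogenised versions, in \cite{Kont}.

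In this work we find the order of the loss, for every $n$ and every $\varphi$ that satisfies a doubling condition. Suppose that a change of measure of divergence $s$ shifts the mean loss on one sample by at most $\omega(s)$. We prove that the generalisation error is at most $2\omega(C\Lambda_nI_\varphi/n)$, where $I_\varphi$ is the $\varphi$-information and $\Lambda_n$ is computed from $\varphi$ alone. We then construct learning algorithms showing that no factor of smaller order than $\Lambda_n$ works for all $\omega$. When $\varphi$ has the same order on both sides of $1$, the same $\Lambda_n$ is the order of the loss for every Wasserstein distance $W_p$. In particular, among doubling divergences that are quadratic near $1$, bounded loss is possible only for those that dominate a multiple of KL.

\section{Background and definitions}
As in \cite{EG}, $\mu(f)$ is the expectation of $f$ under $\mu$, and $\Df(\nu\|\mu)=\mu(\varphi(d\nu/d\mu))$ for probability measures $\nu\ll\mu$. All spaces are Polish. We write $\mu^n$ for a product measure. If $\nu$ is a measure on $\X^n$, its marginals are $\nu_i$ and their average is $\bar\nu$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\varphi$. We freely use the convexity of $\Df$ and the data-processing inequality.

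Adding an affine function to $\varphi$ changes $\Df$ by a constant, so we take $\varphi\ge0$ and $\varphi(1)=0$. For instance, the Hellinger integral $H_\alpha$ of \cite{EG} is replaced by its centred version $\alpha H_\alpha-1$, generated by $x^\alpha-1-\alpha(x-1)$.

\begin{definition}
A convex $\varphi:(0,\infty)\to[0,\infty)$ that vanishes only at $1$ is \emph{admissible} if, for some $M$,
\begin{equation}\label{doubling}
\varphi(1+2s)\le M\varphi(1+s)\quad\text{for all } s\ge-1/4.
\end{equation}
We set $\varphi(0)=\varphi(0^+)\le\infty$ and $\Phi(s)=\varphi(1+s)$ for $s\ge0$. An admissible $\varphi$ is \emph{balanced} if $\varphi(1-s)\asymp\varphi(1+s)$ as $s\downarrow0$. It is \emph{regular} if it is balanced and, for some $L>1$,
\begin{equation}\label{nabla}
\liminf_{s\downarrow0}\frac{\Phi(Ls)}{L\Phi(s)}>1.
\end{equation}
\end{definition}

We call $\varphi$ \emph{locally quadratic} if $\varphi(x)\asymp(x-1)^2$ near $1$. Admissible, locally quadratic generators are regular. If $\varphi$ is balanced, then
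\begin{equation}\label{bal}
\begin{aligned}
\Phi(|x-1|)&\lesssim\varphi(x)&&\text{for }x\ge0,\\
\varphi(x)&\lesssim\Phi(|x-1|)&&\text{for }x\ge1/2,
\end{aligned}
\end{equation}
and the second bound extends to $x\ge0$ when $\varphi(0)<\infty$.

\begin{definition}
Let $g(t)=\Phi(\sqrt t)$ for $0\le t\le1$, and $g(t)=e^{1-t}\Phi(e^{t-1})$ for $t\ge1$. If $\varphi$ is regular, set
\begin{equation}
\Lambda_n=\max_{1\le k\le n}\ \sup_{t>0}\ \frac{k\,g(t)}{g(kt)}.
\end{equation}
If $\varphi$ is admissible but not regular, set $\Lambda_n=n$.
\end{definition}

Informally, $g(t)$ is the $\varphi$-divergence of a change of measure that costs $t$ nats of KL. For small $t$ this is a tilt of a fair coin, and for large $t$ it is conditioning on an event of probability $e^{-t}$. Since $\Phi(s)/s$ is non-decreasing, so is $g$, and $1\le\Lambda_n\le n$. By \eqref{doubling}, $g(t+1)\lesssim g(t)$ for $t\ge1$. Table~\ref{tab} gives some values.

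For $0<t\le T$, the integer $k=\min\{n,\lfloor T/t\rfloor\}$ satisfies $g(t)\le\Lambda_ng(T)/k$. Hence
\begin{equation}\label{interp}
g(t)\le\Lambda_n\,g(T)\left(\frac1n+\frac{2t}{T}\right).
\end{equation}
Finally, let $\theta(s)=s^2$ for $0\le s\le1$ and $\theta(s)=1+\log s$ for $s\ge1$. Then $\Phi(s)=\max\{1,s\}\,g(\theta(s))$. The ratio
\[
R(s)=\frac{g(\theta(s))}{\theta(s)}=\frac{\Phi(s)}{\max\{1,s\}\,\theta(s)}
\]
satisfies $R(s)\asymp R(s')$ whenever $s/s'\in[1/4,4]$, by \eqref{doubling}.

\begin{table}[t]
\caption{Order of the loss. Growth rates refer to $x\to\infty$.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Divergence or generator & $\Lambda_n$\\
\midrule
KL, Jeffreys & $1$\\
$x^\alpha-1-\alpha(x-1)$, $\alpha>1$ & $1$\\
$|x-1|^\alpha$, $\alpha>1$ & $n^{\max\{0,1-\alpha/2\}}$\\
Locally quadratic, growth $x\log x/\log\log x$ & $\log(n+1)$\\
Locally quadratic, growth $x\log^\gamma x$, $\gamma\ge0$ & $n^{\max\{0,1-\gamma\}}$\\
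Total Variation, squared Hellinger distance & $n$\\
Jensen-Shannon, reverse KL & $n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimal Transport Theory}
A \emph{profile} is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$. Let $p\ge1$ and let $\mu$ have a finite $p$-th moment on $(\X,d)$. We say that $\mu$ has \emph{$W_p$-profile} $\omega$ if
\[
W_p^p(\rho,\mu)\le\omega(\Df(\rho\|\mu))
\]
for every $\rho\ll\mu$ of finite divergence. This is the form in which we study the $\phi_p$-inequalities of \cite{EG}. On $\X^n$, the quantity $W_p^p$ is computed with the cost $\sum_id(x_i,y_i)^p$. We use the following standard fact.

\smallskip
\noindent\textbf{Sequential coupling} \cite[Prop.~A.1, iterated]{GL}. \emph{If $\nu_k(\cdot|x_{<k})$ is the conditional law of the $k$-th coordinate under $\nu$, then}
\begin{equation}\label{knothe}
W_p^p(\nu,\mu^n)\le\sum_{k=1}^n\int W_p^p(\nu_k(\cdot|x_{<k}),\mu)\,d\nu(x).
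\end{equation}

\subsection{Learning Theory}
An algorithm maps a sample $S=(Z_1,\dots,Z_n)\sim\Pm_Z^n$ to a random hypothesis $H\in\Hy$. With the sign convention of \cite{EG},
\[
\gen=\Pm_{SH}\Big(\frac1n\sum_{i=1}^n\ell(H,Z_i)-\Pm_Z(\ell(H,\cdot))\Big).
\]
We assume that $\ell$ is integrable under each $\Pm_{HZ_i}$ and under $\Pm_H\Pm_Z$, that $\Pm_{SH}\ll\Pm_S\Pm_H$, and that $I_\varphi=\Df(\Pm_{SH}\|\Pm_S\Pm_H)$ is finite. The loss \emph{has profile} $\omega$ if
\begin{equation}\label{lossprofile}
\rho(\ell(h,\cdot))-\Pm_Z(\ell(h,\cdot))\le\omega(\Df(\rho\|\Pm_Z))
\end{equation}
for every $h$ and every $\rho\ll\Pm_Z$ for which both sides are finite.

This is the one-sample conclusion of \cite[Thm.~1]{EG}. Indeed, let $\psi_\mu(f)=\sup_\rho\{\rho(f)-\Df(\rho\|\mu)\}$, the supremum being over probability measures. A bound $\psi_{\Pm_Z}(\lambda f)\le\phi(\lambda)$ on the centred losses $f$, for all $\lambda>0$, gives \eqref{lossprofile} with $\omega(s)=\inf_{\lambda>0}(\phi(\lambda)+s)/\lambda$. For quadratic $\phi$, the $n$-sum property asserts that the averaged loss obeys the same bound with $\phi/n$, and it yields $\gen\le\omega(I_\varphi/n)$. For KL, this last inequality holds for every profile \cite{BZV}.

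\section{Main Result}
We first give a substitute for the chain rule, and then an example showing that its factor is optimal.

\begin{theorem}\label{chain}
Let $\varphi$ be admissible and balanced. Let $\nu\ll\mu=\mu_1\otimes\dots\otimes\mu_n$ and $\nu'=(\nu+\mu)/2$. Denote by $r_k$ the density of the first $k$ coordinates of $\nu'$ with respect to $\mu_1\otimes\dots\otimes\mu_k$, with $r_0=1$. Then
\begin{equation}\label{chaineq}
\sum_{k=1}^n\mu\left(r_{k-1}\,\Phi\Big(\Big|\frac{r_k}{r_{k-1}}-1\Big|\Big)\right)\lesssim\Lambda_n\Df(\nu\|\mu).
\end{equation}
\end{theorem}

In the spirit of Burkholder's method \cite{Burk}, we look for a convex function whose Bregman divergence pays for each term.

\begin{lemma}\label{bellman}
For admissible $\varphi$, there is a convex $C^1$ function $B$ with $B(1)=B'(1)=0$ and $|B'(z)|\lesssim\Phi(|z-1|)/|z-1|$ such that, for all $n$ and all $x,y\ge1/2$,
\[
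x\,\Phi\Big(\Big|\frac yx-1\Big|\Big)\lesssim\Lambda_n\Big(\Delta+\frac{\Phi(|x-1|)+\Phi(|y-1|)}n\Big),
\]
where $\Delta=B(y)-B(x)-B'(x)(y-x)$.
\end{lemma}

\begin{proof}
Assume $x\ne y$, and put $u=|y/x-1|$, $a=\max\{|x-1|,|y-1|\}$ and $T=\theta(4a)$. Then $u\le4a$ and $x\max\{1,u\}\le1+a$, so
\begin{equation}\label{trivial}
x\Phi(u)\le x\max\{1,u\}\,g(T)\le2\Phi(4a)\lesssim\Phi(a).
\end{equation}
If $\Lambda_m=m$ for every $m$, this proves the lemma with $B=0$.

Otherwise $\varphi$ is regular and $\Lambda_m<m$ for some $m$. Then $g(t)\le(\Lambda_m/m)g(mt)$ for all $t$. Summing geometric series, we get from this and from \eqref{nabla} that
\begin{equation}\label{dini}
\int_1^{t}\frac{g(\tau)}\tau\,d\tau\lesssim g(t),\qquad
\int_0^s\frac{\Phi(\sigma)}{\sigma^2}\,d\sigma\lesssim\frac{\Phi(s)}s
\end{equation}
for $t\ge1$ and $s\le1$. Define $B(z)=\int_0^{|z-1|}b(s)\,ds$, where
\[
b(s)=\frac{\Phi(s)}s+\int_0^s\frac{R(\sigma)}{\max\{1,\sigma\}}\,d\sigma .
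\]
The function $b$ is continuous and increasing, and $b(0^+)=0$ by \eqref{nabla}. For $1\le s_0\le s_1$ and $t_j=\theta(s_j)$,
\begin{equation}\label{bdiff}
b(s_1)-b(s_0)=g(t_1)-g(t_0)+\int_{t_0}^{t_1}\frac{g(\tau)}\tau\,d\tau .
\end{equation}
Thus \eqref{dini} gives $b(s)\lesssim\Phi(s)/s$ for all $s>0$.

Applying \eqref{interp} with $t=\theta(u)$, and then \eqref{trivial}, we obtain
\[
x\Phi(u)\lesssim\Lambda_n\Big(\frac{\Phi(a)}n+E\Big),\quad E=x\max\{1,u\}\,\theta(u)R(a).
\]
It remains to prove that $E\lesssim\Delta$.

\emph{Case $y\le16x$.} Since $\max\{1,u\}\theta(u)\le u^2$, we have $E\le(y-x)^2R(a)/x$. Taylor's formula gives
\[
\Delta\ge\int_{\min\{x,y\}}^{\max\{x,y\}}|y-z|\,\frac{R(|z-1|)}{\max\{1,|z-1|\}}\,dz .
\]
One endpoint of this interval is at distance $a$ from $1$. Keep only the points $z$ whose distance from that endpoint lies between $|y-x|/8$ and $|y-x|/4$. As $|y-x|\le2a$, they satisfy $a/2\le|z-1|\le a$ and $|y-z|\ge|y-x|/8$. Moreover $\max\{1,a\}\le16x$. Hence $\Delta\gtrsim(y-x)^2R(a)/x\ge E$.

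\emph{Case $y>16x$.} Now $y>8$, $a=y-1$ and $E\le y(1+\log(y/x))R(a)$. Put $s_0=\max\{1,x\}\le2x$ and $s_1=y/4>s_0$. We have $B'(x)\le b(s_0)$, and $B'(z)\ge b(s_1)$ for $z\ge y/2$. Therefore
\[
\Delta=\int_x^y(B'(z)-B'(x))\,dz\ge\frac y2\,(b(s_1)-b(s_0)).
\]
By \eqref{bdiff},
\begin{align*}
b(s_1)-b(s_0)&\ge g(t_1)-g(t_0)+g(t_0)\frac{t_1-t_0}{t_1}\\
&\ge g(t_1)\frac{t_1-t_0}{t_1}\ge R(y/4)\log\frac y{8x}.
\end{align*}
Since $y/x>16$, the last expression is $\gtrsim R(a)(1+\log(y/x))$, and again $\Delta\gtrsim E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chain}]
Assume that $D=\Df(\nu\|\mu)$ is finite. Under $\mu$, the sequence $(r_k)$ is a martingale with $r_k\ge1/2$. By Jensen's inequality and \eqref{bal},
\[
\mu(\Phi(|r_k-1|))\le\mu(\Phi(|r_n-1|))\lesssim D.
\]
Apply Lemma~\ref{bellman} with $x=r_{k-1}$ and $y=r_k$. Convexity gives
\begin{equation}\label{young}
s\,\Phi(s_0)/s_0\le\Phi(s_0)+\Phi(s)\qquad(s\ge0,\ s_0>0),
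\end{equation}
so $B'(r_{k-1})(r_k-r_{k-1})$ is integrable, and its mean is zero. The expected Bregman terms therefore telescope to $\mu(B(r_n))\lesssim\mu(\Phi(|r_n-1|))\lesssim D$. The other terms sum to $\lesssim n\cdot D/n$.
\end{proof}

\begin{remark}
Mixing $\nu$ with $\mu$ is necessary, even for $\chi^2$ and $n=2$. Let the first coordinate have density $\epsilon$ or $2-\epsilon$, each on a set of measure $1/2$. On the first set, condition the second coordinate on an event of measure $\epsilon^2$, and elsewhere leave it unchanged. The joint divergence is at most $3/2$, but the average conditional divergence is of order $1/\epsilon$.
\end{remark}

\begin{theorem}\label{lower}
Let $\varphi$ be admissible and $K\ge1$. There is $c=c(\varphi,K)>0$ with the following property. For every $n$, there exist a measure $\mu$ on a set $\X$ of at most three points, a measure $\nu\ll\mu^n$ with $0<\Df(\nu\|\mu^n)<\infty$, a weight $w\ge0$ vanishing at no more than one point, and a positive affine profile $\omega$, such that
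\begin{align}
\mu\Big(w\Big|\frac{d\rho}{d\mu}-1\Big|\Big)&\le\omega(\Df(\rho\|\mu))\quad\text{for all }\rho\ll\mu,\label{low1}\\
\mu\Big(w\Big|\frac{d\bar\nu}{d\mu}-1\Big|\Big)&\ge2K\,\omega\Big(\frac{c\Lambda_n}n\Df(\nu\|\mu^n)\Big).\label{low2}
\end{align}
\end{theorem}

\begin{proof}
Suppose first that $\varphi$ is regular. Choose $k\le n$ and $t>0$ with $kg(t)/g(kt)\ge\Lambda_n/2$.

\emph{Step 1.} We construct an integer $k'\in[k/2,k]$, a two-point measure $\mu_0$, and a measure $\nu_0$ with density $r\ge1/2$ with respect to $\mu_0^{k'}$. All its marginals will have the same density $1+v_0$, and
\begin{equation}\label{step1}
\mu_0^{k'}(\Phi(|r-1|))\lesssim g(kt),\qquad\mu_0(\Phi(|v_0|))\gtrsim g(t).
\end{equation}
When $kt\ge1$, the first bound follows from $|r-1|\le e^{kt}$ and $\mu_0^{k'}(|r-1|)\le1$. Indeed, its left side is then at most $e^{-kt}\Phi(e^{kt})=g(kt+1)\lesssim g(kt)$.

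If $t\ge1$, take $k'=k$, let $\mu_0$ be Bernoulli with mean $e^{-t}$, and let $\nu_0=(\mu_0^k+\delta_{(1,\dots,1)})/2$. The first bound holds as just explained. The second follows from $v_0(1)=(e^t-1)/2\ge e^{t-1}/2$ and \eqref{doubling}.

If $t<1$, let $\mu_0$ be uniform on $\{-1,1\}$. Put $l=\min\{k,\lceil1/t\rceil\}$, $m=\lfloor k/l\rfloor$, $k'=lm$ and $a=\min\{1,\sqrt{kt}\}$. Split the coordinates into $m$ blocks of length $l$, with sums $S_1,\dots,S_m$, and set
\[
r=1+\frac a2\Big(\prod_{j=1}^m(1+\sgn S_j)-1\Big),
\]
where $\sgn0=0$. By symmetry, $v_0(x)=ax\,\mu_0^l(|S_1|)/(2l)$. The second and fourth moments of $S_1$ give $\mu_0^l(|S_1|)\ge\sqrt{l/3}$. Since $a^2/l\ge t/2$, we get $|v_0|\ge\sqrt t/5$, and the second bound follows. If $kt\le1$, then $m=1$ and $|r-1|\le\sqrt{kt}$. If $kt>1$, then $m\le kt$ and $|r-1|\le e^{kt}$. The first bound holds in both cases.

\emph{Step 2.} Add a point $*$ and let $\mu=q\mu_0+(1-q)\delta_*$, with $q=k'/n$. Call a coordinate active if it differs from $*$. To sample $\nu$, choose the active coordinates as under $\mu^n$, and let $N$ be their number. Fill the first $\min\{N,k'\}$ of them with the initial coordinates of a sample from $\nu_0$, and any others independently from $\mu_0$. The same procedure applied to $\mu_0^{k'}$ produces $\mu^n$. Data processing, \eqref{bal} and \eqref{step1} give
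\[
D:=\Df(\nu\|\mu^n)\lesssim g(kt).
\]
Write $d\bar\nu/d\mu=1+v$. Then $v(*)=0$ and $v=\xi v_0$ elsewhere, where $\xi k'$ is the mean of $\min\{N,k'\}$. Since $N$ has mean $k'$ and variance at most $k'$, we have $\xi k'\ge k'-\sqrt{k'}/2\ge k'/2$. Consequently
\begin{equation}\label{step2}
n\,\mu(\Phi(|v|))=k'\mu_0(\Phi(\xi|v_0|))\gtrsim kg(t)\gtrsim\Lambda_nD.
\end{equation}

\emph{Step 3.} Let $s_0=|v|/(4K)$. Put $w=\Phi(s_0)/s_0$ on the two active points, $w(*)=0$, and $A=\mu(\Phi(s_0))>0$. By \eqref{young} and \eqref{bal}, inequality \eqref{low1} holds with $\omega(s)=A+C_1s$, where $C_1$ depends only on $\varphi$. Moreover
\[
\mu(w|v|)=4KA=2K\,\omega(A/C_1).
\]
By \eqref{doubling} and \eqref{step2}, $A/C_1\ge c\Lambda_nD/n$. This proves \eqref{low2}.

\emph{Non-regular $\varphi$.} Let $\mu$ be uniform on $\{-1,1\}$ and put $\Psi(s)=(\varphi(1+s)+\varphi(1-s))/2$. For every $\rho$, we have $\Df(\rho\|\mu)=\mu(\Psi(|d\rho/d\mu-1|))$. For $0<a\le2^{-n-2}$, consider $\nu^\pm=\mu^n\pm a(\delta_{(1,\dots,1)}-\mu^n)$. Their marginals have densities $1\pm ax$, and
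\[
\Df(\nu^\pm\|\mu^n)\le\varphi(1\mp a)+2^{-n}\varphi(1\pm2^na).
\]
If $\varphi$ is not balanced, there are a sign and an arbitrarily small $a$ with $M^n\varphi(1\pm a)\le\varphi(1\mp a)$. If \eqref{nabla} fails for $L=2^n$, there is an arbitrarily small $a$ with $\Phi(2^na)\le2^{n+1}\Phi(a)$, and we take the sign $+$. In both cases we obtain a measure $\nu$ with $|v|=a$ and $\Df(\nu\|\mu^n)\le4\Psi(a)$. This is \eqref{step2} with $\Psi$ in place of $\Phi$ and $\Lambda_n=n$. Step 3 now applies to $\Psi$, with $C_1=1$.
\end{proof}

Let us draw two consequences. The first extends the superadditivity of \cite{MGY}, with the optimal order of the constant.

\begin{corollary}\label{marg}
Let $\varphi$ be admissible and $\nu\ll\mu=\mu_1\otimes\dots\otimes\mu_n$. Then
\[
\sum_{i=1}^n\Df\Big(\frac{\nu_i+\mu_i}2\Big\|\mu_i\Big)\lesssim\Lambda_n\Df(\nu\|\mu).
\]
If $\varphi(0)<\infty$, the smallest $\kappa_n$ for which $\sum_i\Df(\nu_i\|\mu_i)\le\kappa_n\Df(\nu\|\mu)$ always holds satisfies $\kappa_n\asymp\Lambda_n$.
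\end{corollary}

\begin{proof}
If $\varphi$ is not balanced, then $\Lambda_n=n$ and both upper bounds follow from data processing and convexity. Otherwise, note that $\nu_i'=(\nu_i+\mu_i)/2$ is the $\nu'$-average of conditional laws with densities $r_i/r_{i-1}$. By Jensen's inequality, $\mu_i(\Phi(|d\nu_i'/d\mu_i-1|))$ is at most the $i$-th term in \eqref{chaineq}. Both upper bounds now follow from \eqref{bal} and \eqref{doubling}.

For the lower bound, take $K=1$ in Theorem~\ref{lower} and $\rho=\bar\nu$ in \eqref{low1}. This gives $\sum_i\Df(\nu_i\|\mu)\ge n\Df(\bar\nu\|\mu)\ge c\Lambda_n\Df(\nu\|\mu^n)$.
\end{proof}

A positive function $F$ is \emph{almost increasing} if $F(x)\le CF(y)$ for some $C$ and all $x\le y$.

\begin{corollary}\label{frontier}
Let $\varphi$ be admissible and $\eta(x)=x\log x-x+1$. Then $\sup_n\Lambda_n<\infty$ if and only if $\varphi$ is balanced and $\varphi/\eta$ is almost increasing on $(1,\infty)$. If this holds and $\varphi$ is locally quadratic, then $\Df\gtrsim D_\eta$, the KL divergence.
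\end{corollary}

\begin{proof}
We have $\varphi(1+s)/\eta(1+s)\asymp R(s)$, so the condition on $\varphi/\eta$ says that $g(t)/t$ is almost increasing. If $\Lambda_n$ is bounded, then $\varphi$ is regular, and we let $n\to\infty$ in \eqref{interp}. Conversely, the condition gives $\Phi(Ls)\gtrsim L^2\Phi(s)$ for $s\le Ls\le1$. Thus \eqref{nabla} holds for large $L$, and $kg(t)/g(kt)\lesssim1$.

For the last claim, $\varphi/\eta\asymp1$ near $1$, so $\varphi\gtrsim\eta$ on $(1,\infty)$. On $[0,1]$, convexity gives $\varphi(x)\gtrsim(x-1)^2\gtrsim\eta(x)$.
\end{proof}

\section{Generalisation Error Bounds}
We can now say how much of the $n$-sum property survives for each divergence.

\begin{theorem}\label{genthm}
Let $\varphi$ be admissible.

(a) There is $C=C(\varphi)$ such that, for every $n$, every loss with profile $\omega$ and every algorithm,
\[
\gen\le2\,\omega(C\Lambda_nI_\varphi/n).
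\]
The factor $2$ can be removed if $\varphi(0)<\infty$.

(b) For every $K\ge1$ there is $c=c(\varphi,K)>0$ such that, for every $n$, some algorithm and some loss with a profile $\omega$, on finite spaces $\Z$ and $\Hy$, satisfy
\[
\gen>K\,\omega(c\Lambda_nI_\varphi/n).
\]
\end{theorem}

Part (b) does not follow at once from Theorem~\ref{lower}, because an algorithm cannot alter the law of its input. We therefore let it select one of many independent statistics, as in \cite{RZ}, with a rule that controls $I_\varphi$ exactly.

\begin{lemma}\label{select}
Let $\X$ be finite, $\nu\ll\mu^n$, $f:\X\to\mathbb R$ with $\bar\nu(f)>\mu(f)$, and $0<\epsilon<1/2$. For large $m$, take $\Z=\X^m$, $\Pm_Z=\mu^m$, $\Hy=\{1,\dots,m\}$ and $\ell(j,z)=f(z_j)$. Then there is an algorithm with
\[
I_\varphi\le\Df(\nu\|\mu^n),\qquad\gen\ge(1-2\epsilon)(\bar\nu(f)-\mu(f)).
\]
\end{lemma}

\begin{proof}
View $S$ as an $n\times m$ array. Its columns $Y_1,\dots,Y_m$ are independent with law $\mu^n$. Let $r=d\nu/d\mu^n$, $\bar r=\frac1m\sum_jr(Y_j)$, and
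\[
\tau=\mu^n((r-1)_+)=\mu^n((1-r)_+)\in(0,1].
\]
Let $G$ be the event $\{|\bar r-1|\le\epsilon\tau\}$. The algorithm outputs $j$ with probability $Q_j/m$, where
\[
Q_j=1+(1-\epsilon)\mathbf 1_G\,(r(Y_j)-\bar r).
\]
The $Q_j$ sum to $m$. On $G$ we have $Q_j=(1-\epsilon)r(Y_j)+\epsilon\zeta$, where $\zeta=1+(1-\epsilon)(1-\bar r)/\epsilon$ lies in $[1-\tau,1+\tau]$. In particular $Q_j\ge0$. By symmetry $H$ is uniform, so $I_\varphi=\Pm_S(\varphi(Q_1))$.

Jensen's inequality, applied to $\max\{r,1\}$ and to $\min\{r,1\}$, gives
\begin{equation}\label{tv}
\varphi(1\pm\tau)\le\Df(\nu\|\mu^n).
\end{equation}
Hence $\varphi(\zeta)\le\Df(\nu\|\mu^n)$ on $G$, while $\varphi(Q_1)=0$ off $G$. Convexity of $\varphi$ now yields $I_\varphi\le\Df(\nu\|\mu^n)$.

Finally, let $F(x)=\frac1n\sum_if(x_i)-\mu(f)$. By the law of large numbers and bounded convergence, $\gen=\Pm_S(Q_1F(Y_1))$ tends to $(1-\epsilon)\nu(F)$ as $m\to\infty$.
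\end{proof}

\begin{proof}[Proof of Theorem~\ref{genthm}]
(a) Put $\rho_i^h=(\Pm_{Z_i|H=h}+\Pm_Z)/2$. By \eqref{lossprofile} and the concavity of $\omega$,
\begin{align*}
\gen&=\frac2n\sum_i\Pm_H\big(\rho_i^H(\ell(H,\cdot))-\Pm_Z(\ell(H,\cdot))\big)\\
&\le2\,\omega\Big(\frac1n\Pm_H\Big(\sum_i\Df(\rho_i^H\|\Pm_Z)\Big)\Big).
\end{align*}
Apply Corollary~\ref{marg} to $\nu=\Pm_{S|H=h}$. The $\Pm_H$-average of $\Df(\Pm_{S|H=h}\|\Pm_S)$ is $I_\varphi$, which gives the bound. If $\varphi(0)<\infty$, argue directly with $\Pm_{Z_i|H=h}$ in place of $\rho_i^h$.

(b) Take $\mu,\nu,w,\omega$ from Theorem~\ref{lower} and let
\begin{equation}\label{fdef}
f=w\,\sgn(d\bar\nu/d\mu-1).
\end{equation}
Then $\bar\nu(f)-\mu(f)$ is the left side of \eqref{low2}. By \eqref{low1} and data processing, the loss of Lemma~\ref{select} has profile $\omega$. With $\epsilon=1/8$, that lemma gives $\gen\ge\frac32K\omega(c\Lambda_nI_\varphi/n)$.
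\end{proof}

\begin{remark}
When $\varphi(0)<\infty$, Corollary~\ref{marg} has the dual form
\[
\psi_{\mu^n}\Big(\frac1{\kappa_n}\sum_if(x_i)\Big)\le\frac n{\kappa_n}\psi_\mu(f).
\]
For quadratic $\phi$, this is the $n$-sum property with $\kappa_n\phi(\lambda)/n$ in place of $\phi(\lambda)/n$.
\end{remark}

The profile in Theorem~\ref{genthm}(b) is chosen adversarially. The next example shows that the same loss can occur with the usual square-root profile.

\begin{example}
Let $\varphi$ be locally quadratic with growth $x\log^\gamma x$, where $0\le\gamma<1$. The argument for \eqref{tv} shows that $\Df$ dominates a multiple of the squared Total Variation distance. Every loss in $[0,1]$ therefore has a profile $C\sqrt s$, which corresponds to a quadratic $\phi$. The $n$-sum property would give $\gen\lesssim\sqrt{I_\varphi/n}$, whereas Theorem~\ref{genthm}(a) gives
\[
\gen\lesssim\sqrt{I_\varphi/n^{\gamma}}.
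\]
The denominator is optimal. Take Step 1 in the proof of Theorem~\ref{lower} with $t=1$ and $k=n$, and apply Lemma~\ref{select} to $f(x)=x$. The result is a $\{0,1\}$-valued loss and an algorithm with $\gen\ge1/4$ and $I_\varphi\lesssim g(n)\asymp n^\gamma$. So the $n$-sum property fails for these divergences, even up to a constant factor.
\end{example}

\section{Transportation-Cost inequalities}
Marginals do not determine a transportation cost, so here we need the full strength of Theorem~\ref{chain}.

\begin{theorem}\label{transport}
Let $\varphi$ be admissible and $p\ge1$.

(a) If $\varphi$ is balanced, there is $C=C(\varphi)$ such that, whenever $\mu$ has $W_p$-profile $\omega$,
\[
W_p^p(\nu,\mu^n)\le(2p)^{2p}\,n\,\omega\Big(\frac{C\Lambda_n}n\Df(\nu\|\mu^n)\Big)
\]
for every $n$ and every $\nu\ll\mu^n$ of finite divergence.

(b) For every $K\ge1$ there is $c=c(\varphi,K)>0$ such that, for every $n$, there are a metric space of at most three points, a measure $\mu$ on it with a $W_p$-profile $\omega$, and $\nu\ll\mu^n$ with
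\[
W_p^p(\nu,\mu^n)>K\,n\,\omega\Big(\frac{c\Lambda_n}n\Df(\nu\|\mu^n)\Big).
\]
\end{theorem}

\begin{proof}
(a) We begin with an elementary inequality, valid on any Polish space. If $\mu$ has a finite $p$-th moment and $\rho'=(\rho+\mu)/2$, then
\begin{equation}\label{mix}
W_p(\rho,\mu)\le2p\,W_p(\rho',\mu).
\end{equation}
We may assume that the right side is finite. Then $\rho\le2\rho'$ has a finite $p$-th moment, so the left side is finite too. Leaving half of the mass in place gives $W_p(\rho,\rho')\le2^{-1/p}W_p(\rho,\mu)$. The triangle inequality and $1-2^{-1/p}\ge1/(2p)$ yield \eqref{mix}.

By \eqref{mix}, the profile of $\mu$ and \eqref{bal}, every $\rho\ll\mu$ with $\mu(\Phi(|d\rho/d\mu-1|))<\infty$ satisfies
\[
W_p^p(\rho,\mu)\le(2p)^p\,\omega\Big(C_2\,\mu\Big(\Phi\Big(\Big|\frac{d\rho}{d\mu}-1\Big|\Big)\Big)\Big),
\]
where $C_2$ depends only on $\varphi$. Let $\nu'=(\nu+\mu^n)/2$. Its conditional laws have densities $r_k/r_{k-1}$, and we insert the last bound in \eqref{knothe} for $\nu'$. Since $\omega$ is concave,
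\[
W_p^p(\nu',\mu^n)\le(2p)^p\,n\,\omega(C_2\Sigma/n),
\]
where $\Sigma$ is the left side of \eqref{chaineq}. Apply Theorem~\ref{chain}, and then \eqref{mix} on $\X^n$.

(b) Take $\mu,\nu,w,\omega$ from Theorem~\ref{lower} and set
\[
d(x,y)=(w(x)+w(y))^{1/p}\quad\text{for }x\ne y.
\]
This is a metric, because $w$ vanishes at no more than one point. A coupling that leaves the common mass in place gives the usual weighted Total Variation bound $W_p^p(\rho,\mu)\le\mu(w|d\rho/d\mu-1|)$. By \eqref{low1}, $\mu$ has $W_p$-profile $\omega$.

The function \eqref{fdef} satisfies $f(x)-f(y)\le d(x,y)^p$. Hence $W_p^p(\nu,\mu^n)\ge n(\bar\nu(f)-\mu(f))$, and \eqref{low2} completes the proof.
\end{proof}

As an application, consider the Hellinger-type inequality of \cite[Thm.~3]{EG}, in centred form and for a general $W_p$.

\begin{corollary}
Let $\alpha>1$ and $1\le p\le\alpha$. Suppose that $\mu$ has a finite $p$-th moment and that $W_p(\rho,\mu)\le A\|d\rho/d\mu-1\|_{L^\alpha(\mu)}$ for all $\rho\ll\mu$. Then, for all $n$ and $\nu\ll\mu^n$,
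\[
W_p(\nu,\mu^n)\le C_\alpha A\,n^{\frac1p-\frac1{\max\{2,\alpha\}}}\Big\|\frac{d\nu}{d\mu^n}-1\Big\|_{L^\alpha(\mu^n)},
\]
where $C_\alpha$ depends only on $\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{transport}(a) with $\varphi(x)=|x-1|^\alpha$ and $\omega(s)=A^ps^{p/\alpha}$. Here $g(t)/t^{\min\{1,\alpha/2\}}$ is almost increasing, so $\Lambda_n\lesssim n^{\max\{0,1-\alpha/2\}}$.
\end{proof}

\section{Conclusions}
For divergences satisfying a doubling condition, we determined the order of the worst-case loss in passing from one sample to $n$ in generalisation error bounds. For balanced generators we did the same for all $W_p$-inequalities. In both problems the answer is $\Lambda_n$, which for regular generators measures how far one scalar function is from being superadditive. This locates the limit of the programme of \cite{EG}: among locally quadratic doubling divergences, those that keep the usual dependence on $n$ for all profiles are the ones whose ratio to the KL generator is almost increasing.

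Our constants depend on $\varphi$ and are not optimised, and a particular measure or profile may lose less than the worst case. We have not treated generators that violate \eqref{doubling}. For unbalanced generators, the transportation result is only the lower bound of order $n$.

\end{document}
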